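# Near-Optimal Histograms from a Rising Threshold

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Acharya, Diakonikolas, Hegde, Li, and Schmidt [ADH+15] proved in PODS 2015 that $m = O(\varepsilon^{-2}\log(1/\delta))$ samples and $O(m)$ time suffice to approximate any distribution over $\{1,\dots,n\}$ by a $5k$-histogram with $\ell_2$-error $2\cdot\mathrm{opt}_k+\varepsilon$. They also showed that this sample size is optimal.

We give a simpler proof of their theorem, with the same constants. Our algorithm merges adjacent intervals whenever the resulting error is below a threshold, and it raises the threshold geometrically. A single invariant yields both the approximation guarantee and the running time. The proof needs no selection subroutine, no recurrence, and no case analysis of the output intervals.

## 1. Introduction

A histogram summarizes a data distribution by cutting its domain into a few intervals and storing one number for each. When the data is too large to read, the cuts must be chosen from a random sample. Three quantities then matter: the number of intervals, the error, and the cost of the construction.

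For the $\ell_2$-error, Indyk, Levi, and Rubinfeld [ILR12] gave a sampling algorithm whose cost is polylogarithmic in the domain size. Acharya *et al.* [ADH+15] removed the dependence on the domain and brought all three quantities within constant factors of optimal. The statistical part of their proof is short. Most of the work goes into compressing the empirical distribution to $O(k)$ pieces in linear time.

An obvious way to compress is to merge intervals greedily, subject to an error threshold $\tau$. The right threshold is unknown, however, and a search for it appears to cost a logarithmic factor. The algorithm of [ADH+15] avoids the search by ranking candidate merges in every round.

In this note we show that, for an empirical distribution, the search costs only a constant factor. An interval with squared error above $\tau$ has probability mass above $\sqrt{\tau}$, so merging at threshold $\tau$ leaves $O(1/\sqrt{\tau})$ intervals. If the threshold starts near $1/m^2$ and grows geometrically, the total work is therefore a geometric series with sum $O(m)$.

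## 2. Our Results and Techniques

### 2.1 Basic Definitions.

Let $[n]=\{1,\dots,n\}$. A *$k$-histogram* is a function on $[n]$ that is constant on each part of a partition into at most $k$ intervals. For the unknown distribution $p$, let $\mathrm{opt}_k$ be the minimum of $\|g-p\|_2$ over all $k$-histogram distributions $g$.

Throughout, $q$ is the *empirical distribution* of $m$ independent samples from $p$. Thus $q(i)$ is the fraction of samples equal to $i$. For an interval $I$, put

$$q(I)=\sum_{i\in I}q(i), \qquad \mathrm{err}(I)=\min_{c\in\mathbb{R}}\sum_{i\in I}(q(i)-c)^2=\sum_{i\in I}q(i)^2-\frac{q(I)^2}{|I|}. \tag{1}$$

The minimum is attained at $c=q(I)/|I|$. The first expression for $\mathrm{err}(I)$ shows that enlarging an interval cannot decrease its error.

The *flattening* of $q$ over an interval partition $\mathcal I$ is the function $h$ equal to $q(I)/|I|$ on each $I\in\mathcal I$. It is a distribution, and $\|h-q\|_2^2=\sum_{I\in\mathcal I}\mathrm{err}(I)$.

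**Model of Computation.** We measure time as [ADH+15] do. Arithmetic has unit cost, and $q$ is supplied as the sorted list of its nonzero entries (see line 2 of their Algorithm 1).

If the samples arrive unsorted, both their algorithm and ours must first sort $m$ integers. Radix sort does this in time $O(m)$ when $n\le m^{O(1)}$. For arbitrary $n$, time $O(m)$ suffices on a unit-cost RAM with addition, subtraction, and shifts of unbounded integers [KR84]. In other models, the cost of this sort must be added to both algorithms.

### 2.2 Main Results.

We reprove the main theorem of [ADH+15].

**THEOREM 2.1 (MAIN).** *Let $k\ge 1$ and $0<\varepsilon,\delta<1$. From $m=\lceil 18\,\varepsilon^{-2}\ln(e/\delta)\rceil$ samples of any distribution $p$ over $[n]$, one can compute in time $O(m)$ a $5k$-histogram distribution $h$ that satisfies*

$$\|h-p\|_2\le 2\cdot\mathrm{opt}_k+\varepsilon$$

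*with probability at least $1-\delta$. Conversely, for all $n,k\ge2$ and $\varepsilon,\delta<1/2$, this guarantee requires $\Omega(\varepsilon^{-2}\log(1/\delta))$ samples, whatever the running time.*

The range $\varepsilon,\delta<1/2$ is that of the original lower bound [ADH+15, Theorem 3.2]. The only outside result used in our proof is McDiarmid's inequality.

Our algorithm keeps a partition in which each interval has error at most $\tau$, while each union of two neighbors has error above $\tau$. Grouping $s$ such intervals into pairs gives $\lfloor s/2\rfloor$ disjoint intervals of error above $\tau$. We use these pairs twice. Any $k$-histogram pays at least $\tau$ on all but $k-1$ of them, which gives the approximation guarantee. Each of them has mass above $\sqrt\tau$, which gives the running time.

The parameter $k$ enters only through the stopping rule. The same algorithm therefore proves the multi-scale theorem [ADH+15, Theorem 2.2], with $5k$ pieces in place of $8k$.

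**THEOREM 2.2 (MULTI-SCALE HISTOGRAM).** *With the same samples and $O(m)$ total time, one can compute a $5k$-histogram distribution $h_k$ and a number $e_k$ for every $1\le k\le m$, storing repeated histograms once. With probability at least $1-\delta$, all of them satisfy $\|h_k-p\|_2\le2\cdot\mathrm{opt}_k+\varepsilon$ and $\big|e_k-\|h_k-p\|_2\big|\le\varepsilon$.*

### 2.3 Comparison with Previous Work.

In each round, the algorithm of [ADH+15] pairs up its intervals and merges all pairs except the $\Theta(k)$ most expensive ones. Its proof has three components that ours does not need:

1. A linear-time selection algorithm, used as a black box, finds the expensive pairs. We compare each error with $\tau$.
2. The error analysis classifies the output intervals by whether they contain a jump of the optimal histogram. It then traces those that do back to the rounds that created them. We bound the error of every output interval by the final threshold.
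3. The time analysis solves a recurrence, splits the rounds into two regimes, and tunes an extra stopping parameter to control the slow regime. We sum one geometric series.

Those components also give generality that Theorem 2.1 does not use. The subroutine of [ADH+15] accepts any real-valued sparse function, and its approximation factor can be brought close to $1$ by allowing more pieces. We claim neither property. In particular, our time bound relies on $q$ being an empirical distribution.

Later versions of greedy merging for other distances [ADLS17, CL26] retain the ranking step. The top-down $\ell_2$ algorithm of [DLS18] extends to higher dimensions, but it loses polylogarithmic factors in both time and number of pieces.

Most of our ingredients have earlier sources. Greedy construction under a known error budget appears in [JKM+98]. Our invariant is the classical stopping condition of split-and-merge segmentation [HP76], and pairing adjacent buckets to compare against the optimum is used for maximum-error histograms in [BSS07]. Raising a threshold geometrically while coarsening the current summary is the idea of the doubling algorithm for clustering [CCFM97]. Guha [Guh09] developed it for streaming histograms, and his framework is the closest algorithmic precedent for ours.

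From [ADH+15] we keep the reduction to the empirical distribution, including the argument for Lemma 3.1. We also keep their idea of charging intervals without jumps to the optimum, and their use of biased coins for the lower bound. We replace their cited Hellinger bound by a standard second-moment calculation.

What we add is the observation that the mass bound makes a rising threshold run in linear time, together with the resulting short analysis. We are not aware of an earlier proof of Theorem 2.1 along these lines.

**Paper Structure.** Section 3.1 proves the two sample bounds. Section 3.2 states the algorithm, and Section 3.3 analyzes it and proves Theorem 2.1. Section 3.4 deduces Theorem 2.2.

## 3. Near-optimal Histogram Approximation

### 3.1 Upper and Lower Bounds on Sample Complexity.

Both bounds are standard, and we include proofs to keep the note self-contained.

**LEMMA 3.1.** *If $m\ge18\,\varepsilon^{-2}\ln(e/\delta)$, then $\|q-p\|_2\le\varepsilon/3$ with probability at least $1-\delta$.*

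PROOF. McDiarmid's inequality [McD89] applies to a function $Y$ of $m$ independent variables that changes by at most $c$ when one variable is changed. It states that $\Pr[Y>\mathbb E Y+t]\le\exp(-2t^2/(mc^2))$ for $t>0$.

For $Y=\|q-p\|_2$ we may take $c=\sqrt2/m$. Also,

$$(\mathbb EY)^2\le\mathbb EY^2=\frac1m\sum_i p(i)(1-p(i))\le\frac1m .$$

Hence, with probability at least $1-\delta$,

$$Y\le\frac{1+\sqrt{\ln(1/\delta)}}{\sqrt m}\le\sqrt{\frac{2\ln(e/\delta)}{m}}\le\frac\varepsilon3. \qquad\square$$

**THEOREM 3.1.** *Let $n\ge2$ and $0<\varepsilon,\delta<1/2$. Suppose that an algorithm, given $m$ samples from any $2$-histogram distribution $p$ over $[n]$, outputs a function $h$ with $\|h-p\|_2\le\varepsilon$ with probability at least $1-\delta$. Then $m\ge\ln(1/\delta)/(432\,\varepsilon^2)$.*

PROOF. First suppose $\varepsilon\le1/12$. For $j\in\{-2,\dots,2\}$, let $p_j$ put mass $1/2+3j\varepsilon$ on the point $1$ and spread the remainder evenly over the other points. Let $P_j$ denote probability when the algorithm samples from $p_j$, and let $A_j$ be the event $\|h-p_j\|_2\le\varepsilon$.

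These five events are disjoint and $P_0(A_0)\ge1-\delta$, so $P_0(A_j)\le\delta/4$ for some $j\ne0$. Under $p_0$, the ratio $p_j/p_0$ takes the values $1\pm6j\varepsilon$ with equal probability. The likelihood ratio $L$ of the whole sample therefore satisfies $\mathbb E_0L^2=(1+36j^2\varepsilon^2)^m\le e^{144m\varepsilon^2}$. By Cauchy–Schwarz,

$$\frac14\le P_j(A_j)^2=\big(\mathbb E_0[L\,\mathbf 1_{A_j}]\big)^2\le e^{144m\varepsilon^2}\cdot\frac\delta4 .$$

Thus $m\ge\ln(1/\delta)/(144\,\varepsilon^2)$.

For $\varepsilon>1/12$, it suffices to show $m\ge\frac13\ln(1/\delta)$. Take the distribution with mass $0.9$ at the point $1$ and the remainder spread evenly, together with its mirror image. Their distance exceeds $1>2\varepsilon$. So when the algorithm is run on uniform samples, there is one of the two that it misses by more than $\varepsilon$ with probability at least $1/2$. That distribution is pointwise at least one tenth of the uniform distribution, so $\delta\ge10^{-m}/2$. Since $\delta<1/2$, this forces $m\ge1$, and hence $\delta\ge20^{-m}\ge e^{-3m}$. $\square$

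### 3.2 Near-optimal Histograms in Sample-Linear Time.

The algorithm starts from an exact representation of $q$ and coarsens it until few enough intervals remain. We call one iteration of its outer loop a *sweep*.

**Algorithm 1** Merging under a rising threshold.

```
   function RisingThreshold(q, m, k)
1:   𝓘 ← the maximal intervals on which q is constant
2:   τ ← 1/(4m²)
3:   while |𝓘| > 5k do
4:       τ ← 6τ/5
5:       for each boundary between intervals of 𝓘, from left to right, do
6:           let I, I′ be the intervals currently on its two sides
7:           if err(I ∪ I′) ≤ τ then replace I and I′ by I ∪ I′
8:   return the flattening of q over 𝓘
```

We keep $\mathcal I$ in a linked list. Each interval stores its endpoints and its sums of $q(i)$ and $q(i)^2$. By (1), line 7 then takes constant time, so a sweep over $s$ intervals takes time $O(s)$. The initial list has at most $2m+1$ intervals and is built in time $O(m)$.

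### 3.3 Analysis of Algorithm 1.

**LEMMA 3.2.** *Whenever line 3 is reached, every interval of $\mathcal I$ has error at most $\tau$, and every union of two adjacent intervals has error greater than $\tau$.*

PROOF. Initially every interval has error $0$. A union of two neighbors contains two values of $q$ that differ by at least $1/m$, so its error is at least $1/(2m^2)>\tau$.

A sweep raises $\tau$ and creates only intervals of error at most $\tau$, which preserves the first claim. If a boundary survives the sweep, the union of its two sides had error greater than $\tau$ when it was tested. Later merges can only enlarge that union, which gives the second claim. $\square$

**THEOREM 3.2.** *Algorithm 1 returns a $5k$-histogram distribution $h$ with $\|h-q\|_2\le2\|g-q\|_2$ for every $k$-histogram $g$. It runs in time $O(m)$.*

PROOF. If there is no sweep, then $h=q$ and we are done. Otherwise, consider any sweep. Let $s\ge 5k+1$ be the number of intervals and $\tau$ the threshold just before line 4. Pair consecutive intervals, leaving one out if $s$ is odd. By Lemma 3.2, we obtain disjoint intervals $J_1,\dots,J_r$ with

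$$r=\lfloor s/2\rfloor\ge 5k/2 \qquad\text{and}\qquad \mathrm{err}(J_u)>\tau\ \text{ for all } u .$$

No error exceeds $1$, so $\tau<1$ at the start of every sweep. Hence the loop terminates.

*Approximation.* Apply this to the last sweep. Since $g$ has fewer than $k$ jumps, it is constant on at least $r-k\ge3k/2$ of the $J_u$. Each of these contributes more than $\tau$ to $\|g-q\|_2^2$. The output has at most $5k$ intervals, each of error at most $6\tau/5$ by Lemma 3.2. Therefore

$$\|h-q\|_2^2\;\le\;5k\cdot\frac{6\tau}{5}\;=\;4\cdot\frac{3k}{2}\,\tau\;\le\;4\,\|g-q\|_2^2 .$$

*Running time.* In any sweep, (1) and $q\ge0$ give

$$\tau<\mathrm{err}(J_u)\le\sum_{i\in J_u}q(i)^2\le q(J_u)^2 .$$

The masses $q(J_u)$ sum to at most $1$, so $s\le3r\le3/\sqrt\tau$. Sweep number $j=0,1,\dots$ starts with $\tau=(6/5)^j/(4m^2)$. The sum of $s$ over all sweeps is thus at most

$$6m\sum_{j\ge0}(5/6)^{j/2}=O(m). \qquad\square$$

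PROOF OF THEOREM 2.1. Run Algorithm 1 on $q$, and let $g$ attain $\mathrm{opt}_k$. Theorem 3.2 gives the running time and the number of pieces. With the triangle inequality, it also gives

$$\|h-p\|_2\le2\|g-q\|_2+\|q-p\|_2\le2\cdot\mathrm{opt}_k+3\|q-p\|_2 . \tag{2}$$

By Lemma 3.1, the last term is at most $\varepsilon$ with probability at least $1-\delta$. The lower bound follows from Theorem 3.1, because a $2$-histogram distribution has $\mathrm{opt}_k=0$ for all $k\ge2$. $\square$

### 3.4 Multi-scale Histogram Construction.

PROOF OF THEOREM 2.2. Run Algorithm 1 with $k=1$. Each time line 3 is reached, record the current flattening and its distance from $q$. This takes time proportional to the current number of intervals, so the total time remains $O(m)$.

Let $h_k$ be the first recorded flattening with at most $5k$ intervals, and let $e_k=\|h_k-q\|_2$. One scan of the records locates these for all $k\le m$. Since $h_k$ is exactly the output of Algorithm 1 with parameter $k$, it satisfies (2). The triangle inequality also gives $\big|e_k-\|h_k-p\|_2\big|\le\|q-p\|_2$. Both claims therefore hold for all $k$ on the single event of Lemma 3.1. $\square$
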